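# A sharp threshold for the speedup from weight sharing in convolutional neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight sharing is expected to reduce the number of training samples by a factor equal to the number of shared positions. Mori and Weber established this law exactly in a teacher–student model with $P$ independent positions of dimension $D$, for fixed $P$ and $O(D)$ steps of online stochastic gradient descent (SGD). They also found numerically that a student with an oversized kernel needs of order $D\log D$ steps, which lies outside this window. We study how far the law extends.

For all kernel sizes, we prove it at finite $D$, for $P$ up to any power of $D$ and for up to $cD\log D$ steps, as long as the limiting dynamics stays bounded. For teacher and student kernels of sizes one and two, we follow SGD from random initialization to recovery. The convolutional student recovers the teacher after order $D\log D$ steps, with a leading constant that we identify. The locally connected student needs $(1+o(1))P$ times as many steps when $P\ll\sqrt{\log D}$.

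This condition is sharp. For teachers of small norm and $P\gg\sqrt{\log D}$, the locally connected student splits into domains that learn incompatible shifts of the teacher, and it stays trapped for $e^{cD}$ steps.

## 1 Introduction

A convolutional neural network (CNN) applies one kernel at every position of its input. A locally connected network (LCN) has the same receptive fields but a separate kernel at each of the $P$ positions. The LCN has to learn the same feature $P$ times, so one expects it to need $P$ times more data.

Mori and Weber (2026) made this expectation exact. They derived the ordinary differential equations (ODEs) that govern both students as $D\to\infty$. For uncorrelated positions, their Result 3.2 shows that the LCN retraces the trajectory of the CNN, slowed down by a factor $P$.

That result concerns fixed $P$ and $O(D)$ samples. When the student kernel is larger than the teacher kernel, learning is not finished by then. Several shifts of the teacher fit inside the student kernel, and the dynamics waits on a symmetric plateau until fluctuations select one. The CNN makes this choice once. The LCN makes it at every position, and nothing in the architecture forces the choices to agree. The limiting ODEs, started from symmetric data, cannot tell whether they do.

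**Contributions.** We analyze SGD itself, with its fluctuations, in the model of Mori and Weber.

- For arbitrary kernel sizes, we prove the $P$-fold law with an explicit error bound, for polynomially many positions and logarithmically long times (Result 3.1).
- For kernel sizes $k_t=1$ and $k_s=2$, we prove that the CNN specializes after order $D\log D$ steps and find the leading constant. This proves the simplest case of a numerical finding of Mori and Weber. We also show that the $P$-fold law holds through specialization if $P\ll\sqrt{\log D}$ (Result 3.2).
- For the same kernel sizes and every teacher norm below an absolute constant, we prove that the LCN fails to specialize for $e^{cD}$ steps if $P\gg\sqrt{\log D}$ (Result 4.1). The speedup from weight sharing is then exponential in $D$.

**Outline.** Section 2 defines the model. Section 3 treats the regimes in which the speedup is $P$, and Section 4 the regime in which it is exponential. Section 5 lists what remains open. All proofs are in the appendices.

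### 1.1 Related works

**Separations due to weight sharing.** Wang and Wu (2023) and Lahoti et al. (2024) proved polynomial gaps in sample complexity between CNNs and LCNs. Waber et al. (2026) compared tied and untied students with polynomially many shifts. They obtained a gap equal to the number of shifts, up to logarithms, for weak recovery by spherical SGD on the correlation loss. Under that loss the student units do not interact, whereas our threshold comes from their interaction under the squared loss. The superpolynomial separation of Malach and Shalev-Shwartz (2021) is between local and fully connected networks.

**Learning dynamics and plateaus.** The order-parameter equations go back to Saad and Solla (1995). They were justified on bounded time intervals by Goldt et al. (2019) and Ben Arous et al. (2022). Logarithmic plateau lengths were predicted by Biehl et al. (1996), and logarithmic exit times from a saddle in fixed dimension are classical (Kifer, 1981). Li et al. (2026) bound such an escape time for population gradient flow with two ReLU neurons. Here the number of order parameters grows with $P$, and the gap between the leading unstable modes closes.

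**Domains and pinning.** Two ideas come from physics. The first is that distant regions break a symmetry independently and leave walls between them (Kibble, 1976). After escape from an unstable state, the domain size is the square root of the logarithm of the inverse noise level, as proved for spin systems by De Masi et al. (1996). The second is that walls on a lattice can be pinned, which can be shown with stationary barriers (Keener, 1987; Carpio and Bonilla, 2003). Pinning is not automatic (Hupkes et al., 2011), so we construct a barrier explicitly.

## 2 Setup and notation

We use the model of Mori and Weber with uncorrelated positions, absorbing their normalizing factors into the weights.

### 2.1 Data structure

The input consists of independent vectors $x_r\sim\mathcal N(0,I_D)$, indexed by $r\in\mathbb Z/P\mathbb Z$. The label is $f^\star(x)+\sigma\xi$, where $\xi$ is an independent standard Gaussian and
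$$f^\star(x)=\sum_p g\Big(\sum_{j=0}^{k_t-1}b_j\cdot x_{p+j}\Big),\qquad g(z)=\operatorname{erf}(z/\sqrt2).$$
The vectors $b_j$ are orthogonal, with $|b_j|^2=T/k_t$.

### 2.2 Student architectures

For $k_t\le k_s\le P$, the LCN computes
$$\hat f(x)=\sum_p g(\hat\lambda_p),\qquad \hat\lambda_p=\sum_{l=0}^{k_s-1}a_{p,l}\cdot x_{p+l}.$$
We call $a_p=(a_{p,l})_l$ the kernel of unit $p$. The CNN is the same network with a single shared kernel. The generalization error is $\varepsilon_g=\mathbb E(f^\star-\hat f)^2$.

### 2.3 Learning algorithm

The trainable weights start as independent $\mathcal N(0,1/(k_sD))$ variables. Each step draws a fresh sample and descends the gradient of $\delta^2/2$, where $\delta=f^\star+\sigma\xi-\hat f$, with step size
$$h=\frac{\eta}{k_sD},\qquad \eta=\frac{\eta_0}{P}.$$
Here $\eta$ is the learning rate of Mori and Weber, and it is the same for both students. For fixed $P$, writing $\eta=\eta_0/P$ is no restriction. For growing $P$, it keeps the noise term $\eta\,\mathbb E\delta^2$ of order one.

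Throughout, $D\to\infty$ and $P=P(D)\le D^L$. The parameters $k_t,k_s,T,\sigma,\eta_0,L$ are fixed. We write $\Lambda=\log D$, and "with high probability" means with probability tending to one.

## 3 Learning dynamics

We group the weights by the position they read. Let $A_r$ be the $k_s\times D$ matrix with rows $a_{r-l,l}$, let $W$ have columns $b_j/|b_j|$, and put $A_r^\perp=A_r(I-WW^\top)$. The order parameters at site $r$ are
$$y_r=(R_r,Z_r),\qquad R_r=A_rW,\qquad Z_r=A_r^\perp A_r^{\perp\top}.$$
They determine the joint law of all preactivations, and hence $\varepsilon_g$.

The LCN has $n=P$ sites. For the CNN all sites coincide, and we set $n=1$. We measure time by
$$s=t\Delta,\qquad \Delta=\frac{\eta_0}{k_s\,n\,D},$$
where $t$ counts SGD steps. Thus $t$ steps of the CNN and $Pt$ steps of the LCN give the same $s$.

With $\Gamma_r=(g'(\hat\lambda_{r-l}))_l\in\mathbb R^{k_s}$, define the drift $F_r(y)=(F_r^R,F_r^Z)$ by
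$$F_r^R=\mathbb E[\delta\,\Gamma_r(W^\top x_r)^\top],\qquad
F_r^Z=\mathbb E[\delta\,\Gamma_r(A_r^\perp x_r)^\top]+\text{transpose}+\frac{\eta}{k_s}\mathbb E[\delta^2\Gamma_r\Gamma_r^\top].\tag{1}$$
A state is *homogeneous* if $y_r$ does not depend on $r$. Let $\bar y(s)$ be a homogeneous solution of $\dot y=F(y)$. Up to a change of variables, this is the CNN equation of Mori and Weber. Random initialization corresponds to $\bar y(0)=(0,I/k_s)$.

**Result 3.1 ($P$-fold speedup at finite dimension).** *Let the kernel sizes and $\eta_0$ be arbitrary. Start both students at random, or from weights with $y_r(0)=\bar y(0)$ for all $r$. For every $M$ there are constants $K$ and $C$, independent of $P$ and $D$, such that with high probability both students satisfy*
$$\max_r|y_r(s)-\bar y(s)|\le \Lambda^5e^{Ks}/\sqrt D$$
*for all $s\le\Lambda/(3K)$ such that $|\bar y|\le M$ on $[0,s]$. At these times, with $t=k_sDs/\eta_0$,*
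$$\frac1P\big|\varepsilon_g^{\rm LCN}(Pt)-\varepsilon_g^{\rm CNN}(t)\big|\le C\Lambda^5e^{Ks}/\sqrt D=o(1).$$

For fixed $P$ and bounded $s$, this recovers the speedup of Mori and Weber and adds a rate. The proof is in Appendix A.

### 3.1 The speedup through specialization

From now on $k_t=1$, $k_s=2$ and $P\ge3$, and the initialization is random. Put $e=b_0/|b_0|$. Both students have exactly two zero-error solutions: all kernels equal $(b_0,0)$, or all equal $(0,b_0)$ (see Eq. (15)). For a fixed $\gamma_{\rm th}\in(1/\sqrt2,1)$, define
$$t_{\rm spec}=\min\Big\{t:\ \max_{j\in\{0,1\}}\min_p\frac{e\cdot a_{p,j}}{|a_p|}\ge\gamma_{\rm th}\Big\}.$$
For the CNN, this is the specialization criterion of Mori and Weber, applied to SGD.

Let $\tau=\sqrt{T/(1+T)}$ and $\psi(x)=(1-x^2)^{-1/2}$. Let $\alpha_*$ be the unique root in $(0,1/\sqrt2)$ of
$$\alpha\sqrt{1-\tau^2\alpha^2}\,\big[\psi(2\alpha^2)+\psi(\alpha^2)\big]=\tau,\tag{2}$$
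and set
$$\kappa_0=\frac2\pi(1-2\alpha_*^2)\big[\tau^2\psi'(\tau\alpha_*)-\psi(2\alpha_*^2)+\psi(\alpha_*^2)\big].$$
Appendix B shows that $\kappa_0>0$ for every $T$. It also shows that, for small $\eta_0$, $\bar y$ converges to a saddle of the homogeneous ODE with a single unstable eigenvalue $\kappa$. Uniformly in $P$, we have $\kappa=\kappa_0+O(\eta_0)$.

**Result 3.2 (Specialization times).** *For every $T>0$ and $\sigma\ge0$, and every sufficiently small fixed $\eta_0$, the following hold with high probability.*

*(i) For $3\le P\le D^L$,*
$$t_{\rm spec}^{\rm CNN}=\frac{D}{\eta_0\kappa}\big(\log D+O(\log\log D)\big).$$

*(ii) If $P/\sqrt{\log D}\to0$, then*
$$t_{\rm spec}^{\rm LCN}=\frac{PD}{\eta_0\kappa}\big(\log D+O(\log\log D)\big).$$

*If $\sigma=0$, then in both cases $\varepsilon_g=O(PD^{-1/3})$ after $O(t_{\rm spec})$ steps.*

The proof is in Appendix C. The condition on $P$ has a simple origin. On the plateau, a perturbation of the LCN with spatial frequency $\theta$ grows at a rate close to $\kappa-c\theta^2$. The escape takes a time of order $\log D$, so only frequencies $|\theta|\lesssim1/\sqrt{\log D}$ compete. When $P\ll\sqrt{\log D}$, the only such frequency is $\theta=0$, and all units choose the same shift.

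## 4 Exponential speedup for many positions

When $P\gg\sqrt{\log D}$, different parts of the LCN choose different shifts. Where two domains meet, one teacher unit has no student unit assigned to it, or one student unit is redundant. Recovery requires these walls to move and annihilate. The next result shows that they do not.

**Result 4.1 (Trapping of the LCN).** *There is an absolute constant $T_0>0$ with the following property. Let $0<T\le T_0$ and $\sigma\ge0$, and let $\eta_0$ be fixed and sufficiently small. Suppose that $P/\sqrt{\log D}\to\infty$, and let $\ell\le P$ be any integer sequence with $\ell/\sqrt{\log D}\to\infty$. Then there is $c>0$ such that, with high probability,*
$$t_{\rm spec}^{\rm LCN}>e^{cD}\qquad\text{and}\qquad \varepsilon_g^{\rm LCN}(t)\ge cP/\ell\quad\text{for all }t\le e^{cD}.$$

The proof is in Appendix D. Together with Result 3.2, it locates the threshold. For $T\le T_0$, with high probability,
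$$\frac{t_{\rm spec}^{\rm LCN}}{t_{\rm spec}^{\rm CNN}}\ \begin{cases}=(1+o(1))\,P&\text{if }P\ll\sqrt{\log D},\\[2pt] \ge e^{c'D}&\text{if }P\gg\sqrt{\log D}.\end{cases}$$

## 5 Conclusions

Weight sharing pools the gradients of $P$ positions, which gives the factor $P$. It also forces all positions to break a symmetry in the same way. The second effect is absent from the fixed-$P$ limit, but it can dominate as soon as $P\gg\sqrt{\log D}$.

Results 3.2 and 4.1 are proved for $(k_t,k_s)=(1,2)$ and small $\eta_0$. Domains form for every $T$, but our proof that the walls are pinned needs $T\le T_0$. It does not cover the value $T=1$ used in most of the numerics of Mori and Weber. Larger kernels, correlated positions and the window $P\asymp\sqrt{\log D}$ also remain open.

## Appendix A. Comparison of SGD with the ODE

Constants $c,C>0$ never depend on $D$ or $P$. We write $|y|_\infty=\max_r|y_r|$, and $\|\cdot\|_m$ for the $L^m$ norm of a random variable. A function attached to site $r$ is *local* if it depends only on sites within a bounded distance of $r$.

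For martingale differences $V_j$ and $m\ge2$, we use the inequality (Rio, 2009)
$$\Big\|\sum_jV_j\Big\|_m\le C\sqrt m\Big(\sum_j\|V_j\|_m^2\Big)^{1/2}.\tag{3}$$
It also holds for centered variables with a bounded range of dependence, since these split into boundedly many independent families.

### A.1 Structure of the drift

The residual is $\delta=\sum_p\delta_p+\sigma\xi$, where $\delta_p$ is the difference of the teacher and student units at $p$. The $\delta_p$ are bounded and have a bounded range of dependence. They are odd in $x$, hence centered. It follows that $\varepsilon_g$ is a sum of $P$ bounded local functions, and that $\operatorname{Cov}(\delta_p\delta_q,\Gamma_r\Gamma_r^\top)=0$ unless both $p$ and $q$ are near $r$. Hence
$$F_r(y)=F^0_r(y)+\eta F_r^1(y)+\vartheta(y)J_r(y),\qquad \vartheta=\frac{\eta_0(\varepsilon_g+\sigma^2)}{k_sP}\in[0,C\eta_0].\tag{4}$$
Here $F^0$ is the gradient-flow part of Eq. (1), $F^1_r=(0,\operatorname{Cov}(\delta^2,\Gamma_r\Gamma_r^\top)/k_s)$ and $J_r=(0,\mathbb E\Gamma_r\Gamma_r^\top)$. All three are local. Eq. (1) also gives
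$$|F(y)|_\infty\le C(1+|y|_\infty)^{1/2}.\tag{5}$$

The Gaussian averages involved have closed forms (Saad and Solla, 1995; Mori and Weber, 2026, Appendix A). They consist of algebraic factors and arcsines of correlations or partial correlations of $I+\Sigma$, where $\Sigma$ is the covariance of at most four preactivations. For small $c$, we have $I+\Sigma\succeq I/2$ on the convex set $\{Z_r\succeq-cI\text{ for all }r\}$. So $F$ and $\varepsilon_g/P$ extend smoothly to this set. Their derivatives in the norm $|\cdot|_\infty$ are bounded by polynomials in $|y|_\infty$, uniformly in $P$.

Gaussian integration by parts writes $F_r^Z$ in the form $-(BZ_r+Z_rB^\top)$ plus a positive semidefinite term. The ODE therefore preserves $Z_r\succeq0$.

### A.2 One step of SGD

At each position, choose an orthonormal basis that begins with the columns of $W$ and in which $A_r=(R_r,Z_r^{1/2},0)$. For the CNN, use the same basis at all positions. Write $x_r=(x_r',x_r'',x_r''')$ for the three blocks of coordinates, and $x_r^\perp=(x_r'',x_r''')$.

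These coordinates and $\xi$ form a standard Gaussian array $\omega_t$, independent of the past. One step reads $y^{t+1}=y^t+H(y^t,\omega_t)$. For the LCN,
$$H_r^R=h\delta\,\Gamma_rx_r'^\top,\qquad H_r^Z=h\delta\,\Gamma_r(Z_r^{1/2}x_r'')^\top+\text{transpose}+h^2\delta^2G_rG_r^\top,$$
with $G_r=\Gamma_rx_r^{\perp\top}$. For the CNN, the terms linear in $h$ are summed over $r$, and $G_r$ is replaced by $\sum_rG_r$.

**Lemma A.1.** *Let $|y|_\infty,|y'|_\infty\le M$. Then (a) and (b) hold with constants polynomial in $M$.*

*(a) $\mathbb EH(y,\omega)=\Delta\,(F(y)+O(1/D))$.*

*(b) For deterministic coefficients $v=(v_r)$ with Euclidean norm $|v|_2$, and $m\ge2$,*
$$\|v\cdot H(y,\omega)\|_m\le Cm^4\sqrt{\Delta/D}\,|v|_2.$$
*The same bound holds for $H(y,\omega)-H(y',\omega)$ with an extra factor $|y-y'|_\infty^{1/2}$.*

*(c) For the LCN and fixed $M,\epsilon>0$, there is $c>0$ such that, with high probability,*
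$$\Big|y(s')-y(s)-\int_s^{s'}F(y)\Big|_\infty\le\epsilon$$
*whenever $s\le e^{cD}$, $s\le s'\le s+1$, and $|y|_\infty\le M$ on $[s,s')$.*

*Proof.* The vector $\Gamma_r$ is bounded and even in $x$. Its product with any coordinate $x_{r,i}$ is therefore centered. By Eq. (3), for scalars $v_r$,
$$\|\delta\|_m\le C\sqrt{mP},\qquad \Big\|\sum_rv_r\Gamma_rx_{r,i}\Big\|_m\le Cm|v|_2.\tag{6}$$

(a) The terms linear in $h$ have mean $\Delta F^0$. The variables $\delta$ and $\Gamma_r$ do not depend on $x'''$. In the quadratic term, the columns belonging to $x'''$ thus contribute $h^2(D-k_t-k_s)\mathbb E[\delta^2\Gamma_r\Gamma_r^\top]$, summed over $r$ for the CNN. By Eq. (6), the other columns contribute $O(h^2P)$ for the LCN and $O(h^2P^2)$ for the CNN. Both are $O(\Delta/D)$.

(b) By Hölder's inequality and Eq. (6), the linear terms contribute at most $Cm^{3/2}\Delta\sqrt n\,|v|_2$. The quadratic term has norm at most $Cm^3\Delta$ at each site, and $|v|_1\le C\sqrt n|v|_2$. Finally, $\Delta\sqrt n\le C\sqrt{\Delta/D}$. For the difference, change one factor at a time, using that $g$ and $g'$ are Lipschitz and that $|Z^{1/2}-Z'^{1/2}|\le C|Z-Z'|^{1/2}$. Each change costs a factor $C\sqrt m\,|y-y'|_\infty^{1/2}$.

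(c) Truncate each $|x_r^\perp|^2$ at $2D$. This alters a step with probability at most $Pe^{-cD}$ and changes its mean negligibly. The increments at each site are then conditionally subexponential with scale $Ch\sqrt P=O(1/D)$. A window contains at most $1/h+1$ steps, so its variance parameter is $O(hP)=O(1/D)$. Bernstein's inequality for martingales bounds the failure probability for one window and one site by $e^{-cD}$. A union bound, with a smaller $c$ in the time horizon, finishes the proof. ∎

### A.3 Linearization

Let $z=y-\bar y$, and let $U(s,s')$ be the propagator of $\dot z=\nabla F(\bar y(s))z$. Write $\tilde H=H-\mathbb EH$, and define
$$z^{\rm lin}(t\Delta)=U(t\Delta,0)\big(z(0)-\mathbb Ez(0)\big)+\sum_{j<t}U(t\Delta,(j+1)\Delta)\,\tilde H(\bar y(j\Delta),\omega_j).$$
The terms of this sum are independent, because the noise is evaluated along the deterministic path.

**Lemma A.2.** *Suppose that $\bar y$ is bounded and that, for some $\kappa\in[c,C]$, the rows of $U(s,s')$ have Euclidean norm at most $Ce^{\kappa(s-s')}$ and $\ell^1$ norm at most $C(1+s-s')e^{\kappa(s-s')}$. Put $E(s)=e^{\kappa s}/\sqrt D$, and define $s_1$ by $E(s_1)=\Lambda^{-12}$, rounded to the time grid. With high probability, for all $s\le s_1$,*
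$$|z(s)|_\infty\le\Lambda^5E(s),\qquad |z(s)-z^{\rm lin}(s)|_\infty\le CE(s)/\Lambda.$$

*Proof.* Stop the process when the first bound fails. Until then, Lemma A.1(a) and Taylor's formula give
$$z^{t+1}=U((t+1)\Delta,t\Delta)z^t+\tilde H(y^t,\omega_t)+\Delta\,O(|z^t|_\infty^2+1/D).$$
The initial deviations are independent across sites, with mean $O(1/D)$ and $L^m$ norm at most $Cm/\sqrt D$. Solving the recursion writes $z$ as a sum of three terms. For the first two, we use Eq. (3) and Lemma A.1(b) with $m=C\Lambda$, and then a union bound over polynomially many steps and sites.

- The term $z^{\rm lin}$ is at most $C\Lambda^{9/2}E(s)$.
- The term driven by $\tilde H(y^j,\omega_j)-\tilde H(\bar y(j\Delta),\omega_j)$ is at most
$$C\Lambda^{9/2}\Big(\frac1D\int_0^se^{2\kappa(s-s')}\Lambda^5E(s')\,ds'\Big)^{1/2}\le C\Lambda^7D^{-1/4}E(s).$$
- The remainders and the initial mean contribute at most $C\Lambda^{11}E(s)^2\le CE(s)/\Lambda$.

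The total is less than $\Lambda^5E(s)$, so the process is not stopped by time $s_1$. ∎

*Proof of Result 3.1.* Let $K\ge1$ bound $\|\nabla F\|_{\infty\to\infty}$ on $|y|_\infty\le M$. Then $\|U(s,s')\|_{\infty\to\infty}\le e^{K(s-s')}$ while $|\bar y|\le M$. Apply Lemma A.2 on this time interval with $\kappa=K$, noting that $\Lambda/(3K)<s_1$. The bound on the errors follows because $\varepsilon_g/P$ is Lipschitz on bounded sets. ∎

## Appendix B. The plateau

From here on $(k_t,k_s)=(1,2)$, and constants that multiply $\eta_0$ do not depend on $\eta_0$. Write $R_r=(X_r,Y_r)=(e\cdot a_{r,0},\,e\cdot a_{r-1,1})$.

Let $\rho$ be the map on $y_r$ induced by exchanging the two rows of $A_r$. We call its $+1$ and $-1$ eigenvectors *even* and *odd*. As in Mori and Weber, reversing the order of the positions shows that every term of Eq. (4) commutes with $(y_r)\mapsto(\rho y_{-r})$.

### B.1 Gradient flow

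Put $u_p=a_p/\sqrt{1+|a_p|^2}$. The identity $\mathbb E[g(a\cdot x)g(a'\cdot x)]=\frac2\pi\arcsin(u\cdot u')$ shows that $F^0$ is induced by
$$\dot a_p=-\tfrac2\pi\mathsf K_p\mathsf G_p,\qquad \mathsf K_p=\frac{\partial u_p}{\partial a_p}=\sqrt{1-|u_p|^2}\,(I-u_pu_p^\top),\tag{7}$$
where
$$\mathsf G_{p,0}=u_{p,0}\,\psi(|u_p|^2)+u_{p-1,1}\,\psi(u_{p,0}\cdot u_{p-1,1})-\tau e\,\psi(\tau e\cdot u_{p,0}).$$
The formula for $\mathsf G_{p,1}$ has $u_{p,1}$ and $u_{p+1,0}$ in place of $u_{p,0}$ and $u_{p-1,1}$.

For a homogeneous state, write $u=(u_0,u_1)$, $\alpha=e\cdot u_0$, $\beta=e\cdot u_1$ and $q=|u|^2$. Eq. (7) gives
$$\frac{d}{ds}(X-Y)=\frac2\pi(1-q)(\mathcal A+u\cdot\mathsf G)(X-Y),\qquad \dot Z=-(BZ+ZB),\tag{8}$$
with
$$\mathcal A=\tau\frac{\psi(\tau\alpha)-\psi(\tau\beta)}{\alpha-\beta}-\psi(q)+\psi(u_0\cdot u_1),$$
$$B=\frac2\pi(1-q)\begin{pmatrix}\psi(q)-u\cdot\mathsf G&\psi(u_0\cdot u_1)\\ \psi(u_0\cdot u_1)&\psi(q)-u\cdot\mathsf G\end{pmatrix}.$$
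The quotient in $\mathcal A$ is read as a derivative when $\alpha=\beta$.

**Lemma B.1.** *For every $T>0$, the homogeneous gradient flow has exactly three equilibria. All have $Z=0$ and $B\succ0$. They are $y^+$ with $R=(\sqrt T,0)$, its reflection $y^-$, and the plateau $y^*_0$ with $\alpha=\beta=\alpha_*$, at which $\mathcal A>0$. A trajectory converges to $y^+$, $y^-$ or $y_0^*$ according as $X-Y$ is initially positive, negative or zero.*

*Proof.* At an equilibrium $\mathsf G=0$, so $u\ne0$. Since $|u_0\cdot u_1|\le q/2$, we get $B\succ0$ and hence $Z=0$. The remaining equations are
$$\alpha\psi(q)+\beta\psi(\alpha\beta)=\tau\psi(\tau\alpha),\qquad \beta\psi(q)+\alpha\psi(\alpha\beta)=\tau\psi(\tau\beta),\tag{9}$$
with $q=\alpha^2+\beta^2$. Their sum gives $\alpha+\beta>0$, and their difference gives $(\alpha-\beta)\mathcal A=0$. Assume $\alpha\ge\beta$. If $\beta=0$, then $\alpha=\tau$, which is $y^+$.

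*The case $\beta<0$.* Consider
$$\Psi(x)=\alpha\psi(\alpha x)+\beta\psi(\beta x)-\tau\psi(\tau x)=\sum_{j\ge0}c_j\big(\alpha^{2j+1}-|\beta|^{2j+1}-\tau^{2j+1}\big)x^{2j},$$
where $c_j>0$. Eq. (9) gives $\Psi(|\beta|)>0>\Psi(\alpha)$. Some coefficient is therefore positive, which forces $\alpha>\tau$. As also $\alpha>|\beta|$, the coefficients are nonpositive before some index $j_0$ and positive from $j_0$ on. Then $x^{-2j_0}\Psi(x)$ is increasing on $(0,1)$, a contradiction.

*The case $\beta>0$.* We show that $\mathcal A>0$. Write $\psi(x)=\chi(x^2)$, where $\chi$ is convex and $\chi'\ge1/2$. In terms of divided differences,
$$\mathcal A=\tau^3(\alpha+\beta)\,\chi[\tau^2\alpha^2,\tau^2\beta^2]-(q^2-\alpha^2\beta^2)\,\chi[q^2,\alpha^2\beta^2].$$

Suppose first that $q\le\tau\alpha$. Then $\alpha<\tau$, so by convexity the second divided difference is at most the first. Also $q^2\le\tau^2\alpha^2<\tau^3(\alpha+\beta)$. Hence $\mathcal A>0$.

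Suppose next that $q>\tau\alpha$. Then $\alpha+\beta>\tau$, so the first term of $\mathcal A$ exceeds $\tau^4/2$. The first equation in (9) gives $\beta<(\tau-\alpha)\psi(\tau\alpha)$, while $q>\tau\alpha$ gives $\beta^2>\alpha(\tau-\alpha)$. Together they yield $\tau-\alpha>\alpha(1-\tau^2\alpha^2)$. For $x=\alpha/\tau<1$, this implies $1-x>x(1-x^2)$. Thus $x(1+x)<1$ and $x<0.62$.

The second term of $\mathcal A$ is $\psi(q)-\psi(\alpha\beta)$. This is a power series in $\alpha,\beta$ with nonnegative coefficients and no terms of degree below four. It is therefore at most
$$\tau^4\big[\psi(2\cdot0.62^2)-\psi(0.62^2)\big]<0.49\,\tau^4.$$
Again $\mathcal A>0$.

So $\beta>0$ forces $\alpha=\beta$, and Eq. (9) becomes Eq. (2). The left side of Eq. (2) has a positive derivative and runs from $0$ to $\infty$. The root is therefore unique, and it is linearly stable in the direction $R=(1,1)$.

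Finally, $\frac{d}{ds}|a|^2=-\frac4\pi(1-q)\,u\cdot\mathsf G$, and $u\cdot\mathsf G\to\infty$ as $q\to1$. Trajectories are thus bounded. A bounded gradient trajectory converges when there are finitely many equilibria. By Eq. (8), the sign of $X-Y$ is conserved and $|X-Y|$ grows near $y_0^*$, which identifies the limit. ∎

**Lemma B.2.** *We have $\|e^{s\nabla F^0(y^\pm)}\|_{\infty\to\infty}\le Ce^{-cs}$. At $y_0^*$, the eigenvalues of the Fourier symbol of $\nabla F^0$ at $\theta\in[-\pi,\pi]$ are real and at most $\kappa_0-c\theta^2$. At $\theta=0$, the eigenvalue $\kappa_0$ is simple and the others are negative. Its eigenvector is $\mathsf v_0=((\frac12,-\frac12),0)$, and its left eigenvector is $X-Y$.*

*Proof.* At each equilibrium the linearization is block triangular. The $Z$ block is $\dot Z_r=-(BZ_r+Z_rB)$, which is stable site by site, and it feeds locally into $R$. The $R$ block is $-\frac2\pi\mathsf K\mathsf H\mathsf K$, where $\mathsf H$ is the symmetric Jacobian of $(e\cdot\mathsf G_{p,l})$ with respect to $(e\cdot u_{p,l})$.

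At $y^+$, the matrix $\mathsf K$ is diagonal and $\mathsf H$ splits into one block per site,
$$\begin{pmatrix}\psi(\tau^2)+\tau^2\psi'(\tau^2)&1\\1&\psi(\tau^2)\end{pmatrix}\succ0.$$
Together with reflection, this proves the first claim.

At $y_0^*$, the matrix $\mathsf H$ is that of a cycle of length $2P$ with a constant diagonal $h_0$. The edge weights alternate between
$$h_1=2\alpha_*^2\psi'(2\alpha_*^2)>0,\qquad h_2=\psi(\alpha_*^2)+\alpha_*^2\psi'(\alpha_*^2)>0,$$
and $h_0-h_1-h_2=-\mathcal A$. The least eigenvalue of its symbol is $h_0-|h_1+h_2e^{i\theta}|\ge-\mathcal A+c\theta^2$. Take $c$ small enough that the right side is negative. Since $\mathsf K^2\preceq(1-2\alpha_*^2)I$, the eigenvalue bound follows. The statements at $\theta=0$ follow from Eq. (8) and the stability in the direction $(1,1)$. ∎

### B.2 Positive learning rate

By Eq. (4), $F-F^0=O(\eta_0)$ in $C^2$ on bounded sets. The initial state $(0,I/2)$ is even, the even subspace is invariant, and within it $y_0^*$ is a linearly stable equilibrium that attracts this state. For small $\eta_0$ there is therefore an even equilibrium $y^*=y_0^*+O(\eta_0)$ with
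$$|\bar y(s)-y^*|\le Ce^{-cs}.\tag{10}$$
Let $\kappa$ be its unstable eigenvalue, with right eigenvector $\mathsf v=\mathsf v_0+O(\eta_0)$ and left eigenvector $\mathsf l$. Both are odd. We normalize them so that $\mathsf v$ has $X-Y=1$ and $\mathsf l\mathsf v=1$.

The kernel norm is bounded below along $\bar y$. Indeed, $Z$ stays positive definite on bounded time intervals, and Eq. (10) applies afterwards.

**Lemma B.3.** *For small $\eta_0$ and $d=s-s'\ge0$, the Fourier symbol $\hat U_\theta$ of $U$ satisfies:*

*(a) $|\hat U_\theta(s,s')|\le Ce^{(\kappa-c\theta^2)d}$;*

*(b) $|(I-\mathsf v\mathsf l)\hat U_\theta(s,s')|\le C(|\theta|+e^{-cd})e^{(\kappa-c\theta^2)d}$;*

*(c) $|\mathsf l\,\hat U_\theta(s,0)\mathsf v_0|\ge ce^{\kappa s}$ for $s\ge C$ and $|\theta|\le s^{-1/2}$.*

*Moreover, (d) $\|U(s,s')\|_{\infty\to\infty}\le C(1+d)e^{\kappa d}$.*

*Proof.* The derivative of Eq. (4) is a convolution of bounded range plus the term $J\nabla\vartheta$. The latter has size $O(\eta_0)$ and acts only on the even part of the mode $\theta=0$, which remains stable. It changes $U$ by an exponentially decaying operator applied to the spatial average, and this affects none of the claims.

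Let $\mathsf M(\theta)$ be the symbol of the convolution at $y^*$. For small $P$, we lift the $O(\eta_0)$ part of its kernel to $\mathbb Z$ in a way that respects the reflection. Then $\mathsf M$ is a trigonometric polynomial of bounded degree, within $O(\eta_0)$ of the symbol in Lemma B.2, and
$$\mathsf M(-\theta)=\overline{\mathsf M(\theta)}=\rho\,\mathsf M(\theta)\rho.$$
On a fixed neighborhood of $\theta=0$, its simple leading eigenvalue $\kappa(\theta)$ is therefore real and even. By Lemma B.2 and smooth dependence, $\kappa-C\theta^2\le\kappa(\theta)\le\kappa-c\theta^2$ there. Outside this neighborhood, all eigenvalues have real part at most $\kappa-c$. Hence (a) and (b) hold for $e^{d\mathsf M(\theta)}$.

By Eq. (10), the symbol at time $s$ is $\mathsf M(\theta)+O(e^{-cs})$. Gronwall's inequality gives (a), and also $|\hat U_\theta|\le Ce^{\kappa(\theta)d}$ for small $\theta$. For (b), split the time interval at its midpoint. On the second half, the propagator differs from $e^{d\mathsf M/2}$ by at most $Ce^{-cd}e^{(\kappa-c\theta^2)d/2}$.

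For (c), let $\mathsf l_\theta=\mathsf l+O(\theta)$ be the leading left eigenvector of $\mathsf M(\theta)$. The function $e^{-\kappa(\theta)s}\mathsf l_\theta\hat U_\theta(s,0)\mathsf v_0$ has derivative $O(e^{-cs})$. At $\theta=\eta_0=0$, Eq. (8) shows that it is the exponential of a convergent integral, so it is bounded below. By continuity at one fixed large time, its modulus stays bounded below at all later times when $\theta$ and $\eta_0$ are small. This gives (c), since $\kappa(\theta)s\ge\kappa s-C$.

For (d), Duhamel's formula gives $|\partial_\theta\hat U_\theta|\le Cde^{\kappa d}$. By Cauchy–Schwarz and Parseval, the kernel on $\mathbb Z$ has $\ell^1$ norm at most $C\sup_\theta(|\hat U_\theta|+|\partial_\theta\hat U_\theta|)$. Periodization does not increase this norm. ∎

The same argument gives
$$\|e^{s\nabla F^0(y_0^*)}\|_{\infty\to\infty}\le C(1+s)e^{\kappa_0s}.\tag{11}$$

## Appendix C. Escape from the plateau

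By Lemma B.3(a), (d) and Parseval's identity, Lemma A.2 applies with the eigenvalue $\kappa$. In particular,
$$s_1=\frac{\Lambda}{2\kappa}-O(\log\Lambda).$$
We work on the event of that lemma. We also assume that
$$\Big|y(s)-y(s_1)-\int_{s_1}^sF(y)\Big|_\infty\le D^{-1/3}\quad\text{for }s_1\le s\le\Lambda^2,\text{ until }|y|_\infty\text{ exceeds }\Lambda.\tag{12}$$
This holds with high probability by Lemma A.1(a), (b), Eq. (3) and a union bound.

### C.1 The unstable amplitude

Define
$$\varphi_r=\mathsf l\,z_r^{\rm lin}(s_1),\qquad \zeta=\Lambda^{-12}\min(n,\sqrt\Lambda)^{-1/2}.$$
Call a site $r$ *good with sign* $\pm$ if
$$\pm\varphi_r\ge\zeta\Lambda^{-1/20}\qquad\text{and}\qquad |z_{r'}(s_1)-\varphi_r\mathsf v|\le\zeta\Lambda^{-1/4}\ \text{ for }|r'-r|\le\Lambda^{1/10}.$$

**Lemma C.1.** *If $n/\sqrt\Lambda\to0$, then with high probability all sites are good with the same sign. For the LCN, any given arc of length $\ell\gg\sqrt\Lambda$ contains good sites of both signs with high probability.*

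*Proof.* Let $S$ be a convolution, and set $\mathcal N(s')=n^{-1}\sum_\theta|\hat S_\theta\hat U_\theta(s_1,s')|^2$. Eq. (3), Lemma A.1(b) and Parseval's identity give
$$\|(Sz^{\rm lin}(s_1))_r\|_m^2\le\frac{C_m}{D}\Big(\mathcal N(0)+\Delta\sum_{j\Delta\le s_1}\mathcal N(j\Delta)\Big).$$
We insert Lemma B.3(a), (b) and the bounds
$$\frac1n\sum_\theta e^{-cd\theta^2}\le\frac{C}{\min(n,\sqrt{1+d})},\qquad \frac1n\sum_\theta\theta^2e^{-cd\theta^2}\le\frac C{(1+d)^{3/2}}.$$
Times $j\Delta>s_1/2$ contribute negligibly. At time $s_1$ we obtain
$$\|\varphi_r\|_m\le C_m\zeta,\qquad \|z^{\rm lin}_{r+1}-z_r^{\rm lin}\|_m+\|z_r^{\rm lin}-\varphi_r\mathsf v\|_m\le C_m\zeta\Lambda^{-1/2}.\tag{13}$$

With $m=20$, each of the last two quantities exceeds $\zeta\Lambda^{-2/5}$ with probability $O(\Lambda^{-2})$. Lemma A.2 gives $|z-z^{\rm lin}|_\infty\le C\zeta\Lambda^{-3/4}$. So the second condition for goodness fails at a given site with probability $O(1/\Lambda)$.

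Now write $\varphi=\varphi^G+\varphi'$, where $\varphi^G$ is the contribution of the initial overlaps $R_r(0)$. These are independent Gaussians of variance $1/(2D)$, independent of $Z(0)$ and of the $\omega_t$. Thus $\varphi^G$ is a stationary Gaussian field independent of $\varphi'$.

By Lemma B.3(a), its spectral density is at most $C\Lambda^{-24}e^{-c\Lambda\theta^2}$. By Lemma B.3(c), it is at least $c\Lambda^{-24}$ for $|\theta|\le s_1^{-1/2}$. Hence $\operatorname{Var}\varphi_r^G\asymp\zeta^2$, and $\varphi_r/\zeta$ has a bounded density.

Suppose $n/\sqrt\Lambda\to0$. Eq. (13) gives $\mathbb E\max_r|\varphi_r-\varphi_0|\le Cn\zeta\Lambda^{-1/2}=o(\zeta)$. With the density bound and a union bound over the $n$ sites, this proves the first claim.

Suppose $P\ge\ell\gg\sqrt\Lambda$. Parseval's identity gives $\sum_r\operatorname{Corr}(\varphi_0^G,\varphi_r^G)^2\le C\sqrt\Lambda$. Two uniformly chosen sites of the arc therefore have mean squared correlation $o(1)$. For each fixed $j$, we can thus choose $j$ deterministic sites in the arc whose pairwise correlations tend to zero. The standardized values of $\varphi^G$ at these sites converge in total variation to independent standard Gaussians.

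With probability at least $1-C/M^2$, at least half of these sites have $|\varphi'_r|\le M\zeta$. Conditionally on $\varphi'$, each such site has $\varphi_r\ge\zeta$ with probability at least some $p_M>0$. The probability that no site is good with sign $+$ is therefore at most
$$C/M^2+(1-p_M)^{j/2}+o(1).$$
Let $j\to\infty$ and then $M\to\infty$. The sign $-$ is treated in the same way. ∎

### C.2 The nonlinear stage

**Lemma C.2.** *For small $\eta_0$, there is a time $s_2=s_1+C\log\Lambda$ with the following property. If $r$ is good with sign $\pm$, there is a homogeneous path $y^h$ such that*
$$y_{r'}(s)=y^h(s)+o(1)\qquad\text{for }|r'-r|\le10,\ s_1\le s\le s_2,$$
*uniformly over good sites. Along this path $\pm(X-Y)>0$ and $|R|\ge c$. At the end, $|y^h(s_2)-y^\pm|\le C\eta_0+o(1)$.*

*Proof.* Eqs. (5) and (12) give $|y|_\infty\le C(\log\Lambda)^2$ on $[s_1,s_2]$. Regard the realized function $\vartheta(s)=\vartheta(y(s))\in[0,C\eta_0]$ as given, and consider
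$$\dot y=F^0(y)+\eta F^1(y)+\vartheta(s)J(y).\tag{14}$$
This system is local and commutes with translations and the reflection. SGD solves its integral form up to an error $D^{-1/3}$. Let $y^h$ be its homogeneous solution with $y^h(s_1)=y_r(s_1)$.

*Step 1: the homogeneous path.* Fix a small $\epsilon$ and assume $\eta_0\le\epsilon^2$. The odd coordinates are $\mu=X-Y$ and $\mu'=Z_{00}-Z_{11}$. Initially $\mu=(1+o(1))\varphi_r$, $|\mu'|\le|\mu|$, and $\Lambda^{-13}\le|\varphi_r|=o(1)$.

The odd part of the vector field vanishes on the even subspace. In the $\epsilon$-ball around $y_0^*$, Eq. (8) therefore gives
$$\dot\mu=\kappa_0\mu+O(\epsilon)(|\mu|+|\mu'|),\qquad \dot\mu'=-c\mu'+O(\epsilon)(|\mu|+|\mu'|).$$
The cone $|\mu'|\le|\mu|$ is invariant. In it, $\mu$ keeps its sign and $|\mu|$ grows at rate at least $\kappa_0-C\epsilon$.

Meanwhile $Z=O(\eta_0)$, because $B\succ0$. The stable coordinate $X+Y$ stays within $O(\epsilon^2)$ of its plateau value. The path thus remains in the ball until $|\mu|=\epsilon/2$, which takes a time
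$$d\le\frac{\log(1/|\varphi_r|)}{\kappa_0-C\epsilon}.$$

At that moment the path is within $O(\eta_0)$ of a fixed compact subset of $\{Z=0,\ \pm(X-Y)>0\}$. By Lemmas B.1 and B.2, gradient flow takes this set uniformly to the linearly stable point $y^\pm$. For small $\eta_0$, the path $y^h$ follows it into a small neighborhood of $y^\pm$ in bounded time. It then approaches $y^\pm$ exponentially, up to an error $C\eta_0$. This proves the claims about $y^h$.

*Step 2: nearly homogeneous data.* Let $y'$ solve Eq. (14), starting from $y(s_1)$ within distance $\Lambda^{1/10}$ of $r$ and from $y_r(s_1)$ elsewhere. Since $r$ is good, initially $|y'-y^h|_\infty\le2|\varphi_r|\Lambda^{-1/5}$.

By Eq. (11) and Gronwall's inequality, this distance grows by a factor of at most $Ce^{(1.001\kappa_0+C\epsilon)d}$ while $y^h$ is in the ball. For small $\epsilon$, the factor is at most $C|\varphi_r|^{-1.01}$. So the distance stays below $C\Lambda^{-0.2+0.13}=o(1)$. It grows by a bounded factor during the transit to $y^\pm$, and it remains $o(1)$ afterwards by Lemma B.2.

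*Step 3: distant sites.* Compare $y$ and $y'$ in the norm $\max_{r'}e^{-|r'-r|}|y_{r'}-y'_{r'}|$. By locality, Eq. (14) has Lipschitz constant at most $(\log\Lambda)^C$ in this norm on the relevant set. Gronwall's inequality bounds the distance on $[s_1,s_2]$ by
$$e^{(\log\Lambda)^{C}}\big(e^{-\Lambda^{1/10}}+D^{-1/3}\big)=o(1).\qquad∎$$

### C.3 Proof of Result 3.2

In both cases $n/\sqrt\Lambda\to0$. Up to time $s_1$, all sites are within $o(1)$ of $\bar y$, which has $X=Y$ and a kernel norm bounded below. Both cosines in the definition of $t_{\rm spec}$ are then at most $1/\sqrt2+o(1)$.

By Lemmas C.1 and C.2, at time $s_2$ all sites are within $C\eta_0+o(1)$ of the same point $y^\pm$. For small $\eta_0$, the student has specialized by then. Hence $t_{\rm spec}\Delta\in[s_1,s_2]$. As $\Delta=\eta_0/(2nD)$, this gives (i) and (ii).

If $\sigma=0$, then $\delta$ vanishes at $y^\pm$, so $F(y^\pm)=0$. By Lemma B.2, this equilibrium is exponentially stable in $|\cdot|_\infty$ for small $\eta_0$. Eq. (12) then gives $|y-y^\pm|_\infty\le CD^{-1/3}$ at time $s_2+C\Lambda$, and so $\varepsilon_g\le CPD^{-1/3}$. ∎

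## Appendix D. Pinning of the domain walls

### D.1 The dynamics at small teacher norm

Define $w_r,d_r\in\mathbb R^D$ by
$$u_{r,0}=\tau(w_r+d_r),\qquad u_{r-1,1}=\tau(e-w_r+d_r).$$
Write $w_r=\nu_re+w_r^\perp$, with $w_r^\perp\perp e$. The number $\nu_r$ is the share of teacher unit $r$ taken by student unit $r$. It equals $1$ at $y^+$, $0$ at $y^-$, and $1/2$ on the plateau.

Let $\Omega$ be the set of states that satisfy, at every site,
$$-\epsilon_1\le\nu_r\le1+\epsilon_1,\qquad |w_r^\perp|^2\le\epsilon_2^2,\qquad |d_r|^2\le\tau^6.$$
We choose $\epsilon_1$, $\epsilon_2$, $\tau$ and $\eta_0$ small, in this order.

On $\Omega$ we have $\mathsf K_p^2=I+O(\tau^2)$ and $\mathsf G_p/\tau=O(\tau^3)$. Insert $\psi(x)=1+x^2/2+O(x^4)$ into $\dot u_p=-\frac2\pi\mathsf K_p^2\mathsf G_p$. With absolute constants in the error terms, gradient flow becomes
$$\dot d_r=-\frac4\pi d_r+O(\tau^4),$$
$$\dot w_r=-\frac{\tau^4}{2\pi}\Big[q_r^2w_r-q_{r-1}^2(e-w_r)+m_r^2(e-2w_r)+(1-2\nu_r)e+O(\tau)\Big],$$
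where $q_r=|w_r|^2+|e-w_{r+1}|^2$ and $m_r=w_r\cdot(e-w_r)$.

We check that this flow points strictly inward on each face of $\Omega$. For $|d_r|=\tau^3$, this follows from the first equation.

The component of the bracket orthogonal to $e$ is $(q_r^2+q_{r-1}^2-2m_r^2)w_r^\perp+O(\tau)$. Moreover,
$$q_r^2+q_{r-1}^2-2m_r^2\ge2\big(|w_r|^2|e-w_r|^2-m_r^2\big)=2|w_r^\perp|^2.$$
This settles the face $|w_r^\perp|=\epsilon_2$ when $\tau\ll\epsilon_2^3$.

The component along $e$ gives
$$\dot\nu_r=-\frac{\tau^4}{2\pi}\big[\mathcal G(\nu_{r-1},\nu_r,\nu_{r+1})+O(\epsilon_2^2+\tau)\big],$$
where
$$\mathcal G(\nu_-,\nu,\nu_+)=\nu\big(\nu^2+(1-\nu_+)^2\big)^2-(1-\nu)\big(\nu_-^2+(1-\nu)^2\big)^2+(1-2\nu)\big(1+\nu^2(1-\nu)^2\big).$$
For $\nu<0$ and arbitrary neighbors,
$$\mathcal G(\nu_-,\nu,\nu_+)\le\mathcal G(0,\nu,1)=3\nu(1-\nu)(1-2\nu)<0.$$
This settles the face $\nu_r=-\epsilon_1$. The face $\nu_r=1+\epsilon_1$ follows from the symmetry $\mathcal G(1-\nu_+,1-\nu,1-\nu_-)=-\mathcal G(\nu_-,\nu,\nu_+)$.

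### D.2 A barrier on five sites

Set
$$(\underline\nu_0,\dots,\underline\nu_4)=(0.995,\ 0.92,\ 0.606,\ 0.198,\ 0.019).$$
Direct evaluation of the polynomial $\mathcal G$ gives the following values, rounded to five decimals.

| $\nu_-$ | $\nu$ | $\nu_+$ | $\mathcal G$ |
|---|---|---|---|
| 0 | 0.995 | 0.92 | −0.00213 |
| 0.995 | 0.92 | 0.606 | −0.00097 |
| 0.92 | 0.606 | 0.198 | −0.00066 |
| 0.606 | 0.198 | 0.019 | −0.00098 |
| 0.198 | 0.019 | 0 | −0.00273 |

Define
$$\Omega_r^+=\Omega\cap\{\nu_{r+i}\ge\underline\nu_i,\ 0\le i\le4\},\qquad \Omega_r^-=\Omega\cap\{\nu_{r+1-i}\le1-\underline\nu_i,\ 0\le i\le4\}.$$
For $0<\nu<1$, the function $\mathcal G$ decreases in $\nu_-^2$ and increases in $(1-\nu_+)^2$. On the face $\nu_{r+i}=\underline\nu_i$ of $\Omega_r^+$, it is therefore at most the corresponding table entry plus $O(\epsilon_1)$. So gradient flow points strictly inward on every face of $\Omega_r^+$, whatever the other sites do within $\Omega$. By symmetry, the same holds for $\Omega_r^-$.

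The choices of $\epsilon_1$, $\epsilon_2$ and the upper bound on $\tau$ involve only absolute constants. They define $T_0$.

**Lemma D.1.** *Let $T\le T_0$ and let $\eta_0$ be small. With high probability, the LCN stays in $\Omega$ for $s_1\le s\le e^{cD}$. On the same event, for every good site $r$ with sign $\pm$, it stays in $\Omega_r^\pm$ for $s_2\le s\le e^{cD}$.*

*Proof.* The regions are bounded. Each is defined by constraints $\Phi\le0$, where $\Phi$ is a translate of one of finitely many smooth local functions of $y$. By the strict inequalities above, there is $c_0=c_0(T)>0$ such that, within the region, $\Phi\ge-c_0$ implies $\nabla\Phi\cdot F^0\le-2c_0$. For small $\eta_0$, it then implies $\nabla\Phi\cdot F\le-c_0$.

At time $s_1$, all sites are within $C\eta_0+o(1)$ of $y_0^*$. At that point $\nu_r=1/2$ and $w_r^\perp=0$, and Eq. (2) gives $d_r=O(\tau^4)$. So all constraints of $\Omega$ hold at $s_1$ with a fixed margin.

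Apply Lemma A.1(c) with $\epsilon=s_0^2$, where $s_0$ is a small constant. Suppose that a constraint of $\Omega$ first fails at time $s$. While in the region, the state moves by at most $Cs_0$ in time $s_0$. Hence $s>s_1+s_0$ and $-c_0\le\Phi(y(s-s_0))\le0$. Taylor's formula gives
$$\Phi(y(s))\le\Phi(y(s-s_0))-c_0s_0+Cs_0^2<0,$$
a contradiction.

If $r$ is good, Lemma C.2 shows that the five additional constraints of $\Omega_r^\pm$ hold at time $s_2$ with a fixed margin. The same argument, on the same event, shows that none of them fails afterwards. ∎

### D.3 Proof of Result 4.1

Say that unit $r$ *leans left* if $e\cdot a_{r,0}\ge e\cdot a_{r,1}-o(1)$ and $|a_r|\ge c$. Define leaning right symmetrically.

If site $r$ is good with sign $+$, then unit $r$ leans left at all times up to $e^{cD}$. This follows from Lemma A.2 on $[0,s_1]$ and from Lemma C.2 on $[s_1,s_2]$. Afterwards it follows from Lemma D.1, which gives $\nu_r\ge0.995$ and $\nu_{r+1}\ge0.92$. Likewise, a good site with sign $-$ gives a unit that always leans right.

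Take $\lfloor P/\ell\rfloor$ disjoint arcs of length $\ell$. By Lemma C.1, with probability $1-o(1)$ a given arc has a good site $r_+$ with sign $+$ in its second fifth and a good site $r_-$ with sign $-$ in its fourth fifth. By translation invariance and Markov's inequality, with high probability at least half of the arcs have both.

In such an arc, unit $r_+$ has cosine at most $1/\sqrt2+o(1)$ with $(0,b_0)$. Unit $r_-$ has cosine at most $1/\sqrt2+o(1)$ with $(b_0,0)$. Therefore $t_{\rm spec}^{\rm LCN}>e^{cD}$.

For the error bound, write $\arcsin x=\sum_{j\text{ odd}}c_jx^j$ with $c_j>0$. Then
$$\varepsilon_g=\frac2\pi\sum_r(\mathcal V_r+\mathcal W_r),\tag{15}$$
where
$$\mathcal V_r=\sum_{j\text{ odd}}c_j\big|u_{r,0}^{\otimes j}+u_{r-1,1}^{\otimes j}-(\tau e)^{\otimes j}\big|^2,$$
$$\mathcal W_r=\arcsin|u_r|^2-\arcsin|u_{r,0}|^2-\arcsin|u_{r,1}|^2\ge\tfrac12|u_{r,0}|^2|u_{r,1}|^2|u_r|^2.$$
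If $\mathcal V_r=0$, the terms $j=1$ and $j=3$ give $(u_{r,0}\cdot x)(u_{r-1,1}\cdot x)(e\cdot x)=0$ for all $x$. Hence $\{u_{r,0},u_{r-1,1}\}=\{\tau e,0\}$.

By compactness of the set of Gram matrices, there is $c>0$ with the following property. If the terms of Eq. (15) over an arc sum to less than $c$, then at each site one of $u_{r,0},u_{r-1,1}$ is within $\tau/10$ of $\tau e$ and the other is within $\tau/10$ of $0$. Moreover, no unit has both components near $\tau e$.

Suppose this happens in an arc containing $r_+$ and $r_-$. Unit $r_+$ leans left, so $u_{r_+,1}$ is near $0$. Then $u_{r_++1,0}$ is near $\tau e$, and so $u_{r_++1,1}$ is near $0$. By induction, $u_{r_-}$ is near $(\tau e,0)$. This is impossible, because unit $r_-$ leans right.

Each such arc therefore contributes at least a constant to $\varepsilon_g$ at all times up to $e^{cD}$. Summing over the arcs gives $\varepsilon_g^{\rm LCN}\ge cP/\ell$. ∎
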